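# Dual Quaternion Synchronization on Arbitrary Graphs: A Sharp Guarantee for Every Local Minimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Synchronization over $\mathrm{SE}(3)$ is usually solved by local search, and with rotation matrices a local minimum can be arbitrarily worse than the optimum. Existing guarantees rely on a careful initialization or a higher-dimensional relaxation, and they degrade with the spectral gap of the measurement graph. This paper gives a guarantee for unit dual quaternions that needs none of these. On every weighted graph and for all unit dual quaternion measurements, every second-order critical point of a Euclidean least-squares cost is within a factor $9$ of the global minimum, and $9$ is best possible. Recovery bounds for a randomly initialized generalized power method follow. The phenomenon is then classified. A compact Lie group has an invariant loss with such a constant-factor guarantee if and only if it is a product of groups $\mathrm{SU}(m)$ and $\mathrm{Sp}(m)$. No nontrivial compact group achieves a factor below $9$, and only powers of the unit quaternions achieve $9$.

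## 1 Introduction

Synchronization over $\mathrm{SE}(3)$ asks for $n$ poses that agree with noisy relative poses measured along the edges of a graph. It is the global step in SLAM, multi-scan registration and structure from motion. The graphs in these tasks are often sparse and the solvers are mostly local, so the quality of local minima is a basic concern. With rotation matrices it can be very poor. A long cycle has spurious local minima even when all measurements are exact (Markdahl, 2021; see Wilson & Bindel, 2020, for experiments).

Two lines of work address this. The first initializes close to the solution (Arrigoni et al., 2016; Boumal, 2016; Doherty et al., 2022) or studies a basin around it (Ding et al., 2026). The second enlarges the search space, by semidefinite relaxation (Rosen et al., 2019) or low-rank lifting (Dellaert et al., 2020). McRae & Boumal (2024) analyze all second-order critical points of the lifted problem on general graphs; see also Ling (2026). Their bounds depend on the ratio of the noise to the algebraic connectivity. For arbitrary data, Mei et al. (2017) bound local optima of the lifted problem up to an additive error that does not vanish with the noise.

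Zhao, Zhu & So (2026), like Hadi et al. (2024), change the representation instead. They encode poses as unit dual quaternions and analyze a generalized power method (DQGPM). Their theorem assumes a complete graph, a spectral initializer, and rotational noise of operator norm at most $n/350$. Their comparison of representations raises a broader question. Can a change of representation alone make local search reliable on every graph and at every noise level, and for which groups?

We answer this question. Call the *local ratio* of a formulation the supremum, over all instances, of the cost of a local minimizer divided by the optimal cost. Table 1 lists its values.

**Table 1. Local ratio across groups.** The first row is the known topological obstruction.

| Group | Loss | Local ratio |
|---|---|---|
| $\mathrm{SO}(d)$, $\mathrm U(d)$, $\mathrm{SE}(3)$ | matrix least squares | $\infty$ |
| Unit quaternions, unit dual quaternions | least squares | $9$ |
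| $\mathrm{Sp}(m)$ | least squares | $(2m+1)^2$ |
| $\mathrm{SU}(3)$ | least squares | $64$ |
| $\mathrm{SU}(m)$, $m\ge4$ | least squares in a suitable representation | finite, at least $(m^2-1)^2$ |
| $\mathrm{Spin}(d)$ for $d\ge7$, exceptional groups | every admissible loss | $\infty$ |

Given an edge set $E$, weights $w_{ij}>0$ and measurements $C_{ij}\in\mathrm{UDQ}$ of $x_ix_j^*$, we consider

$$
\min_{x\in \mathrm{UDQ}^n}\ F(x):=\sum_{(i,j)\in E}w_{ij}\,\|x_i^*C_{ij}x_j-1\|^2, \tag{P}
$$

where $\|\cdot\|$ is the Euclidean norm on $\mathbb R^8$. Zhao et al. use the dual-number modulus in place of this norm. We change it because the squared modulus assigns no cost to a residual that is a pure translation. As in their model, the measurements come with their signs; Appendix E discusses this.

Our upper bounds average the Hessian over gradients of linear functions. This device comes from harmonic map theory (Leung, 1982). Markdahl et al. (2018) used it on spheres, which gives the noiseless case of our quaternion bound, and McRae & Boumal (2024) use related random directions. The groups $\mathrm{SU}(m)$ and $\mathrm{Sp}(m)$ also have a continuous precedent: they are the compact simply connected simple groups whose identity map is an unstable harmonic map (Smith, 1975; Howard & Wei, 1986; Ohnita, 1986). That theory is infinitesimal and has no measurements, whereas here edges may be long and the data may be inconsistent. Our contributions are the following.

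- **A sharp guarantee for all local minima.** Every second-order critical point of (P) costs at most $9$ times the optimum, and $9$ is optimal (Theorem 2.3). We know of no earlier multiplicative guarantee for all local minima of a synchronization problem with arbitrary graph and data.
- **Recovery without initialization.** A damped power method with a random start converges almost surely to such a point (Theorem 3.1). We bound its rotation and translation errors on every graph (Theorem 3.2), and recover the limiting rotation bound of Zhao et al. without their initializer (Theorem 3.3).
- **A classification.** We determine all compact Lie groups that admit a finite local ratio (Theorem 4.1), and show that the unit quaternions are optimal among them (Corollary 4.3).

### 1.1 Notation

The quaternions $\mathbb H$ carry the inner product $\langle a,b\rangle=\operatorname{Re}(a^*b)$. The group of unit quaternions is $\mathrm{UQ}=\mathrm{Sp}(1)\cong\mathrm{SU}(2)$, and $R(q)$ is the rotation $v\mapsto qvq^*$ of $\mathbb R^3=\operatorname{Im}\mathbb H$. Each unit dual quaternion is uniquely $x=(1+\epsilon t/2)q$ with $q\in\mathrm{UQ}$ and $t\in\mathbb R^3$, and it acts by $v\mapsto R(q)v+t$. We write $(q_i,t_i)$ for the components of $x_i$ and $(c_{ij},\tau_{ij})$ for those of $C_{ij}$.

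For edge data, $\|z\|_w^2=\sum_E w_{ij}|z_{ij}|^2$. For $q,\hat q\in\mathrm{UQ}^n$, we set $\operatorname{d}(q,\hat q)=\min_{z\in\mathrm{UQ}}\|q-\hat qz\|_2$. The Riemannian Hessian of a function $h$ on $\mathrm{UQ}^n$ is

$$
\operatorname{Hess}h(q)[v]=\tfrac{d^2}{dr^2}\big|_{r=0}\,h(q_1e^{rv_1},\dots,q_ne^{rv_n}),\qquad v_i\in\operatorname{Im}\mathbb H .
$$

A point is *second-order critical* if the gradient vanishes and the Hessian is positive semidefinite.

## 2 Local Minima of the Dual Quaternion Problem

The nonconvexity of (P) lies entirely in the standard parts.

**Proposition 2.1 (Separation).** *We have $F(x)=f(q)+g(t)$, where*

$$
f(q)=\sum_E w_{ij}|c_{ij}-q_iq_j^*|^2,\qquad g(t)=\frac14\sum_E w_{ij}|\tau_{ij}-t_i+R(c_{ij})t_j|^2 .
$$

Up to a constant, $f(q)$ equals $-q^*Aq$, where $A$ is the Hermitian matrix with $A_{ij}=w_{ij}c_{ij}$ on edges and zeros elsewhere. The next identity compares $q$ with any other point $y$, however distant, through four tangent directions.

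**Proposition 2.2 (Four-Direction Identity).** *Let $A\in\mathbb H^{n\times n}$ be Hermitian and $h(q)=-q^*Aq$. For $q,y\in\mathrm{UQ}^n$ put $u_{ij}=q_iq_j^*$ and $\hat u_{ij}=y_iy_j^*$. For $e\in\{1,\mathbf i,\mathbf j,\mathbf k\}$ put $v^e_i=\operatorname{Im}(q_i^*y_ie)$. Then $\sum_e\|v^e\|_2^2=3n$ and*

$$
\sum_e\operatorname{Hess}h(q)[v^e]=4\sum_{i<j}\big\langle A_{ij},\,(3-\langle u_{ij},\hat u_{ij}\rangle)\,u_{ij}-2\hat u_{ij}\big\rangle . \tag{1}
$$

Taking $y$ to be a global minimizer leads to our first main result.

**Theorem 2.3 (Sharp Guarantee for All Local Minima).** *For every weighted graph and all measurements $C_{ij}\in\mathrm{UDQ}$:*

*(a) Every $q\in\mathrm{UQ}^n$ satisfies*

$$
\lambda_{\min}\big(\operatorname{Hess}f(q)\big)\le-\frac{4}{9n}\big(f(q)-9\min f\big).
$$

*(b) Every second-order critical point $x$ of (P) satisfies $F(x)\le9\min F$.*

*Moreover, for every $\kappa<9$ some instance has a local minimizer $x$ with $F(x)>\kappa\min F$.*

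**Remark 2.4.** Part (a) does not assume criticality. Any point with $\operatorname{Hess}f\succeq-\eta I$ has $f\le9\min f+9\eta n/4$. Riemannian trust regions reach such a point from any start, in a number of iterations polynomial in $n$, the total weight and $1/\eta$ (Boumal et al., 2019). Part (b) places no bound on the translations.

## 3 Estimation Performance without Initialization

The standard parts of the DQGPM iterates follow a quaternion power method. We damp that method, start it at random, and obtain the translations by linear least squares.

**Algorithm 1. Randomly Initialized Generalized Power Method**

1. **Input:** a nonzero Hermitian $A\in\mathbb H^{n\times n}$. Set $M=A+\mu I$ with $\mu=2\max_i\sum_j|A_{ij}|$.
2. Draw $q^0$ uniformly from $\mathrm{UQ}^n$.
3. For $k=0,1,\dots$, set $q_i^{k+1}=(Mq^k)_i/|(Mq^k)_i|$ for all $i$.

**Theorem 3.1 (Global Convergence).** *Almost surely, $q^k$ converges to a second-order critical point $q$ of $-q^*Aq$. If $A_{ij}=w_{ij}c_{ij}$, then $q$ and any minimizer of $g$ form a point $x$ with $F(x)\le9\min F$.*

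Now let $(\hat q_i,\hat t_i)$ be the true poses. Their relative components are $\hat u_{ij}=\hat q_i\hat q_j^*$ and $\hat\tau_{ij}=\hat t_i-R(\hat u_{ij})\hat t_j$. Put

$$
\sigma_r=\|c-\hat u\|_w,\qquad \sigma_t=\|\tau-\hat\tau\|_w,\qquad D=\max_i|\hat t_i| .
$$

**Theorem 3.2 (Recovery under Arbitrary Noise).** *Let $q$ be a second-order critical point of $f$ and $u_{ij}=q_iq_j^*$. Choose $t$ to minimize $\|\tau-\tau'\|_w$, where $\tau'_{ij}=t_i-R(u_{ij})t_j$. Then*

$$
\|u-\hat u\|_w\le4\sigma_r,\qquad \|\tau'-\hat\tau\|_w\le2\sigma_t+8D\sigma_r .
$$

These errors are measured on the edges, and the constants do not depend on the graph. On well-connected graphs the noise also averages out. Identity (1) captures this as well, in the manner of McRae & Boumal (2024, Theorem 5).

**Theorem 3.3 (Recovery in the Additive Model).** *Let $A_{ij}=w_{ij}\hat q_i\hat q_j^*+\Delta_{ij}$, where $w_{ij}=w_{ji}\ge0$ and $\Delta$ is Hermitian. Let $\lambda_2$ be the second smallest eigenvalue of the weighted graph Laplacian, and suppose $10\|\Delta\|_{\rm op}<\lambda_2$. Then every second-order critical point of $-q^*Aq$ satisfies*

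$$
\operatorname{d}(q,\hat q)\le\frac{12\,\|\Delta\hat q\|_2}{\lambda_2-10\|\Delta\|_{\rm op}} .
$$

**Remark 3.4.** On the complete graph with $\|\Delta\|_{\rm op}\le n/350$, this bound is at most $\frac{210}{17n}\|\Delta\hat q\|_2$. Zhao et al. obtain the slightly larger limit $\frac{700}{53n}\|\Delta\hat q\|_2$ from a spectral initializer.

## 4 Classification of Compact Groups

Let $G$ be a nontrivial compact Lie group. A loss $\varphi:G\to\mathbb R$ is *admissible* if it is smooth and conjugation invariant, vanishes at $1$ with positive definite Hessian, and is positive elsewhere. Every faithful unitary representation $\rho$ gives an admissible least-squares loss $\varphi_\rho(g)=\|\rho(g)-I\|_F^2$.

An instance is a finite multigraph whose edges $e=(i,j)$ carry weights $w_e>0$ and measurements $c_e\in G$. Its cost is

$$
f(x)=\sum_e w_e\,\varphi(x_i^{-1}c_ex_j),\qquad x\in G^n .
$$

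The local ratio $\kappa(G,\varphi)$ is the least $\kappa$ such that $f(x)\le\kappa\min f$ for every local minimizer $x$ of every instance. It is $\infty$ if there is no such number.

**Theorem 4.1 (Classification).** *The following are equivalent.*

*(i) $\kappa(G,\varphi)<\infty$ for some admissible loss $\varphi$.*

*(ii) $\kappa(G,\varphi_\rho)<\infty$ for some faithful finite-dimensional representation $\rho$.*

*(iii) $G$ is isomorphic to a direct product of groups $\mathrm{SU}(m)$, $m\ge2$, and $\mathrm{Sp}(m)$, $m\ge1$.*

**Theorem 4.2 (Exact Ratios).** *Let $G$ be as in (iii) and let $\varphi$ be admissible. A factor $\mathrm{Sp}(m)$ forces $\kappa(G,\varphi)\ge(2m+1)^2$, and a factor $\mathrm{SU}(m)$ forces $\kappa(G,\varphi)\ge(m^2-1)^2$. Equality holds for $G=\mathrm{Sp}(m)$ and for $G=\mathrm{SU}(3)$ with $\varphi(g)=\|g-I\|_F^2$.*

The groups $\mathrm{Spin}(3),\dots,\mathrm{Spin}(6)$ are $\mathrm{Sp}(1)$, $\mathrm{Sp}(1)^2$, $\mathrm{Sp}(2)$ and $\mathrm{SU}(4)$. The two theorems therefore give the following.

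**Corollary 4.3 (Optimality of Quaternions).** *We always have $\kappa(G,\varphi)\ge9$, and equality is attainable exactly when $G$ is a power of $\mathrm{UQ}$. For $d\ge2$, some compact cover of $\mathrm{SO}(d)$ admits a finite local ratio if and only if $3\le d\le6$.*

**Remark 4.4.** Simple connectivity is necessary but, as $\mathrm{Spin}(7)$ shows, not sufficient. The representation also matters. For $m\ge5$, the matrix $e^{2\pi\mathbf i/m}I$ is a strict local minimizer of $\|g-I\|_F^2$ on $\mathrm{SU}(m)$, so the defining representation fails on a single edge. We construct a suitable representation from a stochastic flow. The best ratio for $\mathrm{SU}(m)$ with $m\ge4$ remains open.

## A Background Facts

**Fact A.1** (Łojasiewicz; see Absil et al., 2005; Schneider & Uschmajew, 2015). Let $h$ be real analytic on a compact analytic submanifold of Euclidean space. Every trajectory of its gradient flow converges. So does every sequence that satisfies, for some constants $c,c'>0$,

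$$
h(q^k)-h(q^{k+1})\ge c\|q^{k+1}-q^k\|^2,\qquad \|\operatorname{grad}h(q^k)\|\le c'\|q^{k+1}-q^k\| .
$$

**Fact A.2** (Lee et al., 2019). Let $T$ be a $C^1$ self-map of a manifold whose differential is invertible everywhere. The orbits that converge to a fixed point where $DT$ has an eigenvalue of modulus above $1$ start in a null set.

**Fact A.3** (Kunita, 1990; Stroock & Varadhan, 1972). Let $V_k$ be finitely many smooth vector fields on a compact manifold. The equation $dZ=\sqrt2\sum_kV_k(Z)\circ dB^k$ generates a smooth stochastic flow and a strong Markov process with generator $\mathcal L=\sum_kV_k^2$. For smooth $K$, the function $P_tK(z)=\mathbb E_zK(Z_t)$ is smooth and $\partial_tP_tK=\mathcal LP_tK$. If the trajectory of a constant linear combination of the $V_k$ leads from $z$ into an open set $U$ at time $t$, then $\mathbb P_z(Z_t\in U)>0$.

**Fact A.4** (Casimir eigenvalues; see Howard & Wei, 1986; Ohnita, 1986). Let $H$ be compact, simple and simply connected. Normalize the Casimir operator by the Killing form, so that it equals $1$ on the adjoint representation. Let $\omega(H)$ be its least value on a nontrivial irreducible representation. Then

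$$
\omega(\mathrm{SU}(m))=\frac{m^2-1}{2m^2},\qquad \omega(\mathrm{Sp}(m))=\frac{2m+1}{4(m+1)},
$$

and $\omega(H)\ge\frac12$ for all other $H$. The remaining values are $\min\{\frac{d-1}{2(d-2)},\frac{d(d-1)}{16(d-2)}\}$ for $\mathrm{Spin}(d)$, $d\ge7$, and $\frac12,\frac23,\frac{13}{18},\frac{19}{24},1$ for $G_2,F_4,E_6,E_7,E_8$.

## B Proofs in Section 2

### B.1 Proof of Proposition 2.1

The element $x_i^*C_{ij}x_j$ has standard part $a=q_i^*c_{ij}q_j$ and translation $s=R(q_i^*)(\tau_{ij}+R(c_{ij})t_j-t_i)$. Its squared distance to $1$ is $|a-1|^2+|s|^2/4$, and $|a-1|=|c_{ij}-q_iq_j^*|$. ∎

### B.2 Proof of Proposition 2.2

The diagonal of $A$ contributes a constant to $h$. Fix $i<j$ and put $a=q_i^*A_{ij}q_j$ and $b=q_i^*\hat u_{ij}q_j$. This pair contributes $-2\operatorname{Re}(e^{-rv_i}ae^{rv_j})$, whose second derivative at $r=0$ is

$$
2(|v_i|^2+|v_j|^2)\operatorname{Re}a-4\langle v_i,av_j\rangle .
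$$

As $e$ varies, $z=q_j^*y_je$ runs through an orthonormal basis of $\mathbb H$, and $v_j^e=\operatorname{Im}z$, $v_i^e=\operatorname{Im}(bz)$. Hence $\sum_e|v_i^e|^2=\sum_e|v_j^e|^2=3$. By Parseval's identity,

$$
\begin{aligned}
\sum_e\langle v_i^e,av_j^e\rangle&=\sum_z\langle bz-\operatorname{Re}(bz),\,az-a\operatorname{Re}z\rangle\\
&=4\langle a,b\rangle-\langle a,b\rangle-\langle a,b\rangle+\operatorname{Re}a\operatorname{Re}b .
\end{aligned}
$$

The total contribution of the pair is therefore $4\big((3-\operatorname{Re}b)\operatorname{Re}a-2\langle a,b\rangle\big)$. Finally, $\operatorname{Re}a=\langle A_{ij},u_{ij}\rangle$, $\langle a,b\rangle=\langle A_{ij},\hat u_{ij}\rangle$ and $\operatorname{Re}b=\langle u_{ij},\hat u_{ij}\rangle$. ∎

### B.3 Proof of Theorem 2.3

Let $y$ minimize $f$. On each edge put

$$
\alpha=|c_{ij}-u_{ij}|^2,\qquad\beta=|c_{ij}-\hat u_{ij}|^2,\qquad\gamma=|u_{ij}-\hat u_{ij}|^2 .
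$$

Since $\langle a,b\rangle=1-|a-b|^2/2$ for unit quaternions, (1) becomes

$$
\sum_e\operatorname{Hess}f(q)[v^e]=\sum_Ew_{ij}(4\beta-4\alpha+2\gamma-\alpha\gamma).
$$

We have $\gamma\le(\sqrt\alpha+\sqrt\beta)^2\le\frac43\alpha+4\beta$. The right side is thus at most $-\frac43(f(q)-9f(y))$. Dividing by $\sum_e\|v^e\|_2^2=3n$ proves (a).

At a second-order critical point of $F$, part (a) gives $f(q)\le9\min f$. The function $g$ is convex and nonnegative, so $g(t)=\min g\le9\min g$. This proves (b).

For sharpness, let $1\le\kappa<9$. Lemma D.2 below, with $\omega(\mathrm{UQ})=3/8$, gives a quaternion instance on a multigraph with a local minimizer satisfying $f(q)>\kappa\min f$. Orient parallel edges consistently and write $\sum_ew_ec_e=wc$ with $|c|=1$ and $w\ge0$. Then

$$
\sum_ew_e|c_e-u|^2=w|c-u|^2+2\Big(\sum_ew_e-w\Big).
$$

Merging parallel edges therefore subtracts a nonnegative constant from $f$, which preserves $f(q)>\kappa\min f$. Taking $\tau=0$ and $t=0$ gives the required instance of (P). ∎

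## C Proofs in Section 3

### C.1 Proof of Theorem 3.1

Let $T$ be the iteration map, $q^+=T(q)$ and $h(q)=-q^*Aq$. We have $\|A\|_{\rm op}\le\mu/2$ and $|(Aq)_i|\le\mu/2$, so $T$ is well defined and smooth. Since $q^+$ maximizes $\langle Mq,\cdot\rangle$ on $\mathrm{UQ}^n$,

$$
h(q)-h(q^+)=2\langle Mq,q^+-q\rangle+(q^+-q)^*M(q^+-q)\ge\tfrac\mu2\|q^+-q\|_2^2 .
$$

Let $P_q$ be the projection onto the tangent space at $q$. Then $\|\operatorname{grad}h(q)\|_2=2\|P_qMq\|_2\le3\mu\|q^+-q\|_2$. By Fact A.1 the iterates converge. The limit is a fixed point of $T$ and a critical point of $h$.

Put $\Lambda=\operatorname{diag}(|(Mq)_i|)$, so that $DT(q)v=\Lambda^{-1}P_{q^+}Mv$ for tangent vectors $v$. The angle between $q_i$ and $q_i^+$ is at most $\pi/6$. Hence

$$
\|P_{q^+}Mv\|_2\ge\big(\tfrac{\sqrt3}{2}-\tfrac12\big)\mu\|v\|_2,
$$

and $DT$ is invertible everywhere.

At a fixed point, $\operatorname{Hess}h=2P_q(\Lambda-M)P_q$, so $DT=I-\frac12\Lambda^{-1}\operatorname{Hess}h$. This operator is similar to $I-\frac12\Lambda^{-1/2}(\operatorname{Hess}h)\Lambda^{-1/2}$. It has an eigenvalue above $1$ whenever the Hessian has a negative eigenvalue. Fact A.2 now gives the first claim, and Theorem 2.3 gives the second. ∎

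### C.2 Proof of Theorem 3.2

Theorem 2.3(a) gives $\|c-u\|_w\le3\sigma_r$, hence $\|u-\hat u\|_w\le4\sigma_r$. Next, $|R(u)v-R(\hat u)v|\le2|u-\hat u||v|$. Comparing $t$ with the candidate $\hat t$ yields

$$
\|\tau-\tau'\|_w\le\sigma_t+2D\|u-\hat u\|_w\le\sigma_t+8D\sigma_r .
$$

The triangle inequality finishes the proof. ∎

### C.3 Proof of Theorem 3.3

Conjugating by $\operatorname{diag}(\hat q)$, we may assume $\hat q=\mathbf 1$. Multiplying $q$ on the right by a unit quaternion, we may assume that its mean $\bar q$ is real and nonnegative. Then $\delta:=\operatorname{d}(q,\mathbf 1)=\|q-\mathbf 1\|_2$ satisfies $\delta^2=2n(1-\bar q)$.

Apply (1) with $y=\mathbf 1$, and put $r_{ij}=\langle q_i,q_j\rangle$. The summand vanishes for $i=j$, so we may sum over all ordered pairs. This gives

$$
\sum_{i,j}w_{ij}(1-r_{ij})(2-r_{ij})\le N:=\sum_{i,j}\big\langle\Delta_{ij},(3-r_{ij})q_iq_j^*-2\big\rangle .
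$$

The left side is at least

$$
\sum_{i<j}w_{ij}|q_i-q_j|^2\ge\lambda_2n(1-\bar q^2)\ge\lambda_2\delta^2/2 .
$$

Let $q_i^{(0)},\dots,q_i^{(3)}$ be the real coordinates of $q_i$, and define $p_k\in\mathbb H^n$ by $(p_k)_i=q_i^{(k)}q_i$. Then $N=3q^*\Delta q-\sum_kp_k^*\Delta p_k-2\cdot\mathbf 1^*\Delta\mathbf 1$. Write $q=\mathbf 1+z$, $p_0=\mathbf 1+z_0$, and $p_k=z_k$ for $k\ge1$. We obtain

$$
N=2\langle\Delta\mathbf 1,3z-z_0\rangle+3z^*\Delta z-\sum_kz_k^*\Delta z_k .
$$

Here $\sum_k\|z_k\|_2^2=2\sum_i\big(1-(q_i^{(0)})^2\big)\le2\delta^2$. Also, $(3z-z_0)_i=2z_i+\frac12|z_i|^2q_i$ has norm at most $3|z_i|$. Therefore

$$
\lambda_2\delta^2/2\le N\le6\|\Delta\mathbf 1\|_2\,\delta+5\|\Delta\|_{\rm op}\,\delta^2,
$$

which rearranges to the claim. ∎

## D Proofs of Theorems 4.1 and 4.2

Both theorems follow from four lemmas. The first is the known obstruction (cf. Markdahl, 2021), which we prove for completeness.

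**Lemma D.1.** *If $G$ is disconnected or not simply connected, then $\kappa(G,\varphi)=\infty$ for every admissible $\varphi$.*

**Lemma D.2.** *Let $G$ be connected and simply connected, with a simple factor $H$. For every admissible $\varphi$ and every $\frac12<\theta<\min\{1,2\omega(H)\}$, we have $\kappa(G,\varphi)\ge\theta^2/(1-\theta)^2$.*

**Lemma D.3.** *For $\varphi(g)=\|g-I\|_F^2$, we have $\kappa(\mathrm{Sp}(m),\varphi)\le(2m+1)^2$ and $\kappa(\mathrm{SU}(3),\varphi)\le64$.*

**Lemma D.4.** *Each $\mathrm{SU}(m)$ has a faithful representation $\rho$ with $\kappa(\mathrm{SU}(m),\varphi_\rho)<\infty$.*

*Proof of Theorems 4.1 and 4.2.* Assume (i). By Lemma D.1, $G$ is connected and simply connected, hence a product of simple groups. If some factor had $\omega(H)\ge\frac12$, letting $\theta\uparrow1$ in Lemma D.2 would give $\kappa=\infty$. Fact A.4 then yields (iii).

Assume (iii), and take the direct sum of the representations in Lemmas D.3 and D.4. The cost splits over the factors, and a local minimizer is a local minimizer in each factor. This gives (ii), and (ii) implies (i).

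Letting $\theta\uparrow2\omega(H)$ in Lemma D.2 gives the lower bounds in Theorem 4.2. Lemma D.3 gives the cases of equality. ∎

### D.1 Proof of Lemma D.1

If $G$ is disconnected, take a single edge and minimize $\varphi$ over a component that does not contain $1$. This gives a local minimizer of positive cost, while $\min f=0$.

Otherwise take an $n$-cycle with all $c_e=1$, so that again $\min f=0$. Choose $\eta>0$ such that $\{\varphi<\eta\}$ lies within the injectivity radius of a bi-invariant metric. Each $x$ with $f(x)<\eta$ determines a geodesic polygon, whose homotopy class is locally constant in $x$.

Sampling a smooth noncontractible loop gives a noncontractible polygon with $f=O(1/n)$. For large $n$, the set of $x$ with $f(x)\le\eta/2$ and a noncontractible polygon is therefore nonempty and compact. A minimizer of $f$ on this set is a local minimizer on $G^n$, and its cost is positive. ∎

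### D.2 Proof of Lemma D.2

We build an instance whose nodes are the points of $H$, and then make it finite. For $H=\mathrm{SU}(2)$ it is a discrete version of the homogeneous connections on $S^3$ studied in gauge theory (van Baal & Hari Dass, 1992).

**Step 1: The instance.** Half the Hessian of $\varphi$ at $1$ is an $\operatorname{Ad}$-invariant inner product on $\mathfrak g$. Distinct simple ideals are orthogonal for it. After scaling $\varphi$, it equals minus the Killing form on $\mathfrak h$. Let $e_k$ be an orthonormal basis of $\mathfrak h$, let $X_k$ be the corresponding left-invariant fields, and put $\Omega=-\sum_kX_k^2$.

Let $a\in H$ be random with the law of the heat kernel of $e^{-s\Omega}$, where $s>0$ is small. Let $\xi$ be its almost surely unique shortest logarithm. For smooth $\psi$,

$$
\mathbb E\psi(a)=\psi(1)-s\,\Omega\psi(1)+O(s^2).
$$

Taking $\psi=\varphi$ and $\psi=\varphi^2$, and using $\varphi(a)\asymp|\xi|^2$, we get $\mathbb E|\xi|^2\asymp s$ and $\mathbb E|\xi|^4=O(s^2)$. The law of $\xi$ is $\operatorname{Ad}$-invariant and $\mathfrak h$ is simple, so $\mathbb E\,\xi\otimes\xi=\nu_sI$ with $\nu_s\asymp s$.

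Put $c=\exp(\theta\xi)$. For $x:H\to G$ define

$$
\mathcal F(x)=\mathbb E\int_H\varphi\big(x(g)^{-1}c\,x(ga)\big)\,dg ,
$$

where $dg$ is the Haar probability measure. The constant map $1$ has cost $\mathbb E\varphi(e^{\theta\xi})$. The map $y(g)=g^{-1}$ has cost $\mathbb E\varphi(e^{(\theta-1)\xi})$. Thus

$$
\mathcal F(1)/\mathcal F(y)\to\theta^2/(1-\theta)^2\qquad(s\to0). \tag{2}
$$

**Step 2: The second variation.** Let $v:H\to\mathfrak g$ be bounded and measurable, and put $\delta=v(ga)-v(g)$. By conjugation invariance and the Baker–Campbell–Hausdorff formula, the integrand at $x=e^{rv}$ equals

$$
\varphi\big(c\exp(r\delta+\tfrac{r^2}2[v,\delta]+O(r^3))\big).
$$

Write $\varphi(ce^\zeta)=\varphi(c)+2\langle\ell_c,\zeta\rangle+\langle\zeta,B_c\zeta\rangle+O(|\zeta|^3)$. Then $\ell_c=\theta\xi+O(|\xi|^2)$ and $B_c=I+O(|\xi|)$. The first variation vanishes because $\int\delta\,dg=0$ for each $a$. The coefficient of $r^2$ is

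$$
Q_s(v)=\mathbb E\int_H\big(\langle\delta,B_c\delta\rangle+\langle\ell_c,[v,\delta]\rangle\big)\,dg .
$$

We claim that, for small $s$, $Q_s(v)>0$ unless $v$ is constant. The form $Q_s$ is bounded on $L^2(H;\mathfrak g)$. Its coefficients do not depend on $g$, and right translations preserve the eigenspaces of $\Omega$. These eigenspaces are therefore $Q_s$-orthogonal. It suffices to treat $v$ with $\Omega v=\lambda v$, $\lambda>0$ and $\|v\|_{L^2}=1$.

**Step 3: Large eigenvalues.** Put $\mathcal D=\mathbb E\|\delta\|_{L^2}^2=2(1-e^{-s\lambda})\ge\min\{1,s\lambda\}$. Since $\|\delta\|_{L^2}\le2$ for every $a$,

$$
|Q_s(v)-\mathcal D|=O\big(\mathbb E[\,|\xi|\,\|\delta\|_{L^2}]\big)\le L\sqrt{s\mathcal D},
$$

with $L$ independent of $s$ and $\lambda$. Hence $Q_s(v)>0$ whenever $\lambda>L^2$ and $s<L^{-2}$.

**Step 4: Small eigenvalues.** The eigenfunctions with $\lambda\le L^2$ span a finite-dimensional space. On it, Taylor's formula gives $Q_s(v)=\nu_sQ(v)+O(s^{3/2})$ uniformly, where

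$$
Q(v)=\sum_k\int_H\big(|X_kv|^2+\theta\langle[e_k,v],X_kv\rangle\big)\,dg .
$$

It remains to show that $Q$ is positive definite on each eigenspace with $\lambda>0$. The component of $v$ with values in $\mathfrak h^\perp$ decouples and contributes $\lambda$ times its squared norm. So assume that $v$ takes values in $\mathfrak h$.

The operators $J_k=X_k+\operatorname{ad}e_k$ generate the representation $(b\cdot v)(g)=\operatorname{Ad}(b)v(gb)$ of $H$ on the eigenspace. Expanding $\sum_k\|J_kv\|_{L^2}^2$ and using $\sum_k|[e_k,v]|^2=|v|^2$ gives

$$
Q(v)=\Big(1-\frac\theta2\Big)\lambda+\frac\theta2\sum_k\|J_kv\|_{L^2}^2-\frac\theta2 .
$$

This form is diagonal with respect to the isotypic components of the representation. On a nontrivial component, both $\lambda$ and $\sum_k\|J_kv\|_{L^2}^2$ are at least $\omega(H)$, so $Q(v)\ge\omega(H)-\theta/2>0$. On the trivial component $X_kv=-[e_k,v]$, so $\lambda=1$ and $Q(v)=1-\theta>0$. This proves the claim.

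**Step 5: A finite instance.** Fix a small $s$ and partition $H$ into $n$ Borel cells of positive measure and small diameter. Restricted to step functions, $\mathcal F$ is an average of functions $x\mapsto\varphi(x_i^{-1}cx_j)$ on $G^n$. At $x=1$ its gradient vanishes. Its Hessian there is positive semidefinite, and the kernel consists of the constant vectors. A step approximation $y'$ of $y$ has cost arbitrarily close to $\mathcal F(y)$ when the cells are small.

For each function in the average, record its values at $1$ and $y'$, and its gradient and Hessian at $1$. The mean of a bounded random vector in finite dimensions is a finite convex combination of its values. Some finite instance $f$ therefore has the same recorded data as $\mathcal F$.

On the slice $x_1=1$, the Hessian of $f$ at $1$ is positive definite. Since $f$ is invariant under $x\mapsto xg$, the point $1$ is a local minimizer on $G^n$. Terms with $i=j$ are nonnegative constants, and deleting them does not decrease $f(1)/f(y')$. The lemma now follows from (2). ∎

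### D.3 Proof of Lemma D.3

Let $x$ be a local minimizer and $y$ a global one. Let $Z$ be an $m\times m$ matrix, over $\mathbb H$ or $\mathbb C$ as appropriate, whose real coordinates are independent standard Gaussians. Let $v_i$ be the orthogonal projection of $x_i^*y_iZ$ onto the Lie algebra.

Write $\operatorname{T}=\operatorname{Re}\operatorname{tr}$. For an edge put $a=x_i^*c_ex_j$, $b=x_i^*y_iy_j^*x_j$ and

$$
\alpha=m-\operatorname{T}(a),\qquad\beta=m-\operatorname{T}(b^*a),\qquad\gamma=m-\operatorname{T}(b).
$$

Let $\mathsf A,\mathsf B,\Gamma$ be the weighted sums of these quantities over the edges. Then $f(x)=2\mathsf A$ and $f(y)=2\mathsf B$, and the triangle inequality gives $\Gamma\le(\sqrt{\mathsf A}+\sqrt{\mathsf B})^2$.

The coefficient of $r^2$ in $\varphi(e^{-rv_i}ae^{rv_j})$ is

$$
S=-\operatorname{T}(v_i^2a)-\operatorname{T}(av_j^2)+2\operatorname{T}(v_iav_j),
$$

and local minimality gives $\sum_ew_e\,\mathbb ES\ge0$. The matrix $z=x_j^*y_jZ$ has the same law as $Z$. The vectors $v_j$ and $v_i$ are the projections of $z$ and $bz$.

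**Case 1: $\mathrm{Sp}(m)$.** The projection is $z\mapsto(z-z^*)/2$. For a fixed matrix $N$,

$$
\mathbb E\,zNz=\mathbb E\,z^*Nz^*=-2N^*,\qquad\mathbb E\,zNz^*=\mathbb E\,z^*Nz=4\operatorname{T}(N)I .
$$

Hence $\mathbb Ev_i^2=\mathbb Ev_j^2=-(2m+1)I$ and $\mathbb E\operatorname{T}(v_iav_j)=-(m+1)\operatorname{T}(b^*a)-\operatorname{T}(a)\operatorname{T}(b)$. Therefore

$$
\tfrac12\mathbb ES=(m+1)(\beta-\alpha)+m\gamma-\alpha\gamma .
$$

Summing gives $(m+1)(\mathsf A-\mathsf B)\le m(\sqrt{\mathsf A}+\sqrt{\mathsf B})^2$, so $\sqrt{\mathsf A}\le(2m+1)\sqrt{\mathsf B}$.

**Case 2: $\mathrm{SU}(m)$.** The projection is $z\mapsto(z-z^*)/2-\frac{\mathbf i}m(\operatorname{Im}\operatorname{tr}z)I$. Now

$$
\mathbb E\,zNz=0,\qquad\mathbb E\,zNz^*=\mathbb E\,z^*Nz=2\operatorname{tr}(N)I,\qquad\mathbb E[z\operatorname{Im}\operatorname{tr}(Nz)]=\mathbf iN^* .
$$

With $b_H=(b+b^*)/2$, these identities give

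$$
\mathbb E\,v_iav_j=-\frac{\operatorname{tr}(a)\,b+\operatorname{tr}(b^*a)I}{2}+\frac{ab_H+b_Ha}{m}-\frac{\operatorname{T}(b)}{m^2}\,a .
$$

In particular, $\mathbb Ev_i^2=\mathbb Ev_j^2=-(m-1/m)I$. Put $P_a=I-a_H$ and $\iota_a=\operatorname{Im}\operatorname{tr}a$, and define $P_b,\iota_b$ likewise. Substitution yields

$$
\mathbb ES=m(\beta-\alpha)+\Big(m-\frac2m\Big)\gamma+\Big[\iota_a\iota_b+\frac4m\operatorname{tr}(P_aP_b)-\Big(1+\frac2{m^2}\Big)\alpha\gamma\Big]. \tag{3}
$$

For $m=3$ we have $\operatorname{tr}(a^2)=(\operatorname{tr}a)^2-2\,\overline{\operatorname{tr}a}$, which gives $\operatorname{tr}P_a^2=(\alpha^2-\iota_a^2)/2$. Thus $\iota_a^2\le\alpha^2$ and $\iota_a^2+\frac43\operatorname{tr}P_a^2\le\alpha^2$. The same holds for $b$ with $\gamma$ in place of $\alpha$. By Cauchy–Schwarz, the bracket in (3) is nonpositive. Summing gives $3(\mathsf A-\mathsf B)\le\frac73(\sqrt{\mathsf A}+\sqrt{\mathsf B})^2$, so $\sqrt{\mathsf A}\le8\sqrt{\mathsf B}$. ∎

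### D.4 Proof of Lemma D.4

Let $G=\mathrm{SU}(m)$, with the metric induced by the Frobenius norm. Let $V_k$ be the gradients of the $2m^2$ real coordinate functions. They generate the gradient Brownian flow, whose moment stability was studied by Elworthy & Rosenberg (1996). Let each $V_k$ act simultaneously on all factors of $G^n$, and put $\mathcal L=\sum_kV_k^2$.

The operator $\mathcal L$ commutes with simultaneous left and right translations, since these act orthogonally on the coordinates. The function $\sum_k|V_k|^2$ is constant, so $\sum_k\nabla_{V_k}V_k=\frac12\operatorname{grad}\sum_k|V_k|^2=0$. Thus $\mathcal L$ is the Hessian averaged over the directions of Section D.3, with $y=1$.

Put $K_0(x,x')=\|x-x'\|_F^2$. We will construct a loss on which $\mathcal L$ is negative at all pairs of distinct points.

**Step 1: Nearby pairs contract.** Apply (3) with $a=b=x^*x'$. Then $\beta=0$ and $\alpha=\gamma=K_0/2$. Elements of the Lie algebra are traceless, so $\iota_a=O(K_0^{3/2})$. Hence

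$$
\mathcal LK_0=2\,\mathbb ES=-\tfrac2mK_0+O(K_0^2).
$$

Fix $\eta>0$ such that $\mathcal LK_0\le-K_0/m$ on $\{K_0\le\eta\}$.

**Step 2: Every pair can be brought close.** Consider $u(x)=\sum_{k<m}\operatorname{Re}x_{kk}$. Taking the first $m-1$ columns identifies $G$ with a complex Stiefel manifold. On it, $u(Y)=\operatorname{Re}\operatorname{tr}(Y_0^*Y)$, where $Y_0$ corresponds to $I$.

At a critical point, $Y_0=YN$ with $N$ Hermitian. Then $N^2=I$ and $Y=Y_0N$. If $N\ne I$, choose a unit vector $p$ with $Np=-p$. Rotating $Yp$ through an angle $r$ toward the last coordinate axis increases $u$ by $1-\cos r$. So the Hessian of $u$ has a positive eigenvalue at every critical point other than $I$.

By Fact A.1, and Fact A.2 for the time-one map, gradient ascent on $u$ converges to $I$ from a set of full measure. Given $x$ and $x'$, choose $g$ such that $gx$ and $gx'$ both lie in this set. The gradient of $u(g\,\cdot)$ is a linear combination of the $V_k$, and its flow sends both $x$ and $x'$ to $g^{-1}$.

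Let $\Phi_t$ be the stochastic flow of Fact A.3. Let $Z_t=(\Phi_tx,\Phi_tx')$, with semigroup $P_t$. From each starting pair there is a time $t$ with $\mathbb P(K_0(Z_t)<\eta/2)>0$. This probability is lower semicontinuous in the starting pair. By compactness there are $T_0,p_0>0$ such that, from every start, $Z$ reaches $\{K_0\le\eta/2\}$ by time $T_0$ with probability at least $p_0$.

**Step 3: Uniform contraction.** Put $M(t)=\sup_{r\ge t}\max P_rK_0$ and $M_\infty=\lim_{t\to\infty}M(t)$. Start from $z$ with $K_0(z)<\eta$, and let $\zeta$ be the first time at which $K_0(Z)=\eta$. By Step 1, $e^{(t\wedge\zeta)/m}K_0(Z_{t\wedge\zeta})$ is a supermartingale. Therefore

$$
\mathbb E[K_0(Z_t);\,t<\zeta]\le e^{-t/m}K_0(z),\qquad\mathbb P(r\le\zeta<\infty)\le e^{-r/m}K_0(z)/\eta .
$$

Split into the events $\zeta>t$, $\zeta\le t/2$ and $t/2<\zeta\le t$. The strong Markov property gives

$$
P_tK_0(z)\le K_0(z)\Big(e^{-t/m}+\frac{M(t/2)}\eta+\frac{e^{-t/(2m)}M(0)}\eta\Big). \tag{4}
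$$

In particular, $P_tK_0\le M_\infty/2+o(1)$ uniformly on $\{K_0\le\eta/2\}$. By Step 2 and the strong Markov property, $M_\infty\le(1-p_0/2)M_\infty$, so $M_\infty=0$. Using (4) where $K_0<\eta$, and $M(t)\to0$ elsewhere, we find $T$ such that $P_TK_0\le K_0/2$ on all of $G^2$.

**Step 4: The representation.** Define

$$
K(x,x')=\int_0^TP_tK_0\,dt=\int_0^T\mathbb E\|\Phi_tx-\Phi_tx'\|_F^2\,dt .
$$

Then $\mathcal LK=P_TK_0-K_0\le-K_0/2$. The kernel $mT-K/2$ is smooth, real, positive semidefinite and bi-invariant. Its character expansion therefore has nonnegative coefficients $a_\pi$ and converges in $C^\infty$. Since $K$ vanishes on the diagonal,

$$
K(x,x')=\sum_\pi a_\pi\|\pi(x)-\pi(x')\|_F^2 .
$$

For any smooth class function $\chi$, the function $\mathcal L[\chi(x^{-1}x')]$ is a class function of $x^{-1}x'$. It vanishes at $1$, because the $V_k$ are tangent to the diagonal. Its gradient vanishes at $1$ by $\operatorname{Ad}$-invariance. It is thus $O(\|\chi\|_{C^4})K_0$.

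We may therefore truncate the series, add a small multiple of $K_0$, and make the coefficients nonnegative rationals, while keeping $\mathcal LK\le-K_0/4$. Clearing denominators gives a faithful representation $\rho$ with

$$
\mathcal L[\varphi_\rho(x^{-1}x')]\le-\tfrac14\|x-x'\|_F^2 . \tag{5}
$$

**Step 5: Arbitrary measurements.** Put $\Psi(c,x,x')=\mathcal L[\varphi_\rho(x^{-1}cx')]$, where $\mathcal L$ acts on $(x,x')$. Conjugation invariance gives $\Psi(c,x,x)=0$. The smooth function $\Psi(c,x,x')-\Psi(I,x,x')$ thus vanishes when $c=I$ and when $x=x'$. With (5), this gives a constant $L$ such that

$$
\Psi(c,x,x')\le-\tfrac14\|x-x'\|_F^2+L\|c-I\|_F\|x-x'\|_F .
$$

Take any instance with a global minimizer $y$. Replacing $x_i$ by $y_i^{-1}x_i$ and $c_e$ by $y_i^{-1}c_ey_j$, we may assume $y=1$. At a local minimizer $x$ we have $0\le\mathcal Lf(x)=\sum_ew_e\Psi(c_e,x_i,x_j)$. Cauchy–Schwarz then gives

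$$
\sum_ew_e\|x_i-x_j\|_F^2\le16L^2\sum_ew_e\|c_e-I\|_F^2 .
$$

Finally, $\varphi_\rho(g)\asymp\|g-I\|_F^2$ and $\|x_i^{-1}c_ex_j-I\|_F\le\|c_e-I\|_F+\|x_i-x_j\|_F$. Hence $f(x)\le\kappa f(y)$, with $\kappa$ depending only on $\rho$. ∎

## E Remarks on the Assumptions

**Signs.** A rigid motion has two lifts $\pm C_{ij}$, and our guarantees refer to the lifts supplied. If only matrices are observed, the signs must be chosen (see Hartley et al., 2013). This can be done whenever the cycle space over $\mathbb F_2$ has a basis of cycles along each of which the angles of the noise rotations sum to less than $\pi$.

To see this, multiply the lifts nearest to $\hat u_{ij}$ around such a cycle. The product is at spherical distance less than $\pi/2$ from $1$, so its real part is positive. For arbitrary lifts, the sign of that real part therefore reveals the parity of the wrong signs on the cycle. Solving these parity equations determines the signs up to factors $s_is_j$ with $s_i=\pm1$, which do not change the poses. For example, it suffices that triangles span the cycle space and all noise angles are below $60^\circ$.

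**Translations.** Problem (P) transports translations by the measured rotations, which is why it separates. Theorem 2.3 makes no claim about the coupled maximum-likelihood cost of Rosen et al. (2019). Likewise, Theorem 3.2 computes translations by least squares and does not analyze the dual part of the original DQGPM iteration.
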